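# A SHORTER WALK: SIMPLE PROOFS FOR RANKING, RISK, AND THE SGNS MINIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging over random walks can help or hurt link prediction when the embedding width is fixed. Anonymous (2027) gives weak-contrast criteria for both outcomes and shows that they apply to the rank-constrained optimum of skip-gram with negative sampling (SGNS). We give simpler proofs of the criteria and of the description of the optimum, both at full strength. For ranking, we compute only the regret of the degree baseline. Nonnegativity of regret then determines the answer for every nearby score, and a continuity assumption becomes unnecessary. For SGNS, we obtain the optimum as the fixed point of a gradient step followed by spectral truncation. One resolvent identity gives both the contraction and the second-order expansion in uniform norm.

## 1 INTRODUCTION

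A narrow network embedding represents part of a graph's structure and omits the rest. Training on walk pairs shrinks the represented part, which may offset the omission or add to it. Anonymous (2027), called the source paper below, makes this precise in two theorems. Its Theorem 1 expands the changes in AUC and negative log-likelihood (NLL) for predictions of a given first-order form. Its Theorem 2 identifies the global SGNS optimum and shows that it has this form. Together they are its main result, so we prove both.

Each original proof has one delicate part. In the ranking proof, the true probabilities and the scores move at the same time. A discontinuous comparison must then be passed to the limit under varying conditional laws. In the SGNS proof, the score has one eigenvalue of order one and others that vanish with the contrast. The source paper builds a chart for the moving subspace with a separate scaling for each kind. It then solves rescaled stationarity equations by the analytic implicit-function theorem in a Banach space.

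Both constructions can be avoided.

### 1.1 OUR CONTRIBUTIONS

For Theorem 1, we use the fact that changing the score changes ranking regret by a *linear* function of the true probabilities. The quadratic term can therefore be computed at the degree baseline, which has no ties and no remainder. The leftover linear term vanishes because regret cannot be negative.

For Theorem 2, we take as the unknown the kernel *before* truncation. Its truncation automatically has the right rank and is orthogonal to the discarded part. We estimate truncation on a circle around the *omitted* spectrum. Both retained scales lie outside this circle, so a single bound covers them. This also explains the operator $\mathcal S_K$ in the theorem: it is the limiting derivative of spectral truncation.

No result of the source paper is assumed.

### 1.2 RELATED WORK

The closest work is the source paper, which contains the only earlier proofs of these theorems that we know. The model, statements, and notation are taken from it. We also keep, and reprove, its Taylor expansion of NLL, its triangle integral for reversed comparisons, and its final global comparison with the accompanying curvature bound. The use of a bounded kernel to turn an $L^2$ resolvent bound into a uniform one appears there too.

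The pairwise formula for AUC regret is standard (Clémençon et al., 2008; Menon and Williamson, 2016). Sherman (1993) expands a rank criterion quadratically under smoothness conditions. Our baseline calculation follows the expansion of the absolute value in least-absolute-deviation asymptotics (Pollard, 1991; Knight, 1998). Our removal of the linear term is a direct form of the principle that subgradients of convergent convex functions converge (Rockafellar, 1970, Section 24).

A gradient step followed by truncation is singular value projection (Jain et al., 2010). Ha et al. (2018) study its fixed points for matrices, and Barber and Ha (2018) give a matrix form of the inequality used in the global comparison. Contour integrals of resolvents are classical (Kato, 1966), and Tran et al. (2025) apply them to low-rank approximation in spectral norm. The derivative of matrix truncation is also known (Feppon and Lermusiaux, 2018; Vu et al., 2021). We need a uniform-norm version for kernels in which one eigenvalue diverges, and we prove it directly.

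## 2 MODEL AND EVALUATION

This section fixes the edge probabilities, the walks, and the metrics.

**Assumption 1** (Degree-corrected family)**.** Let $(\mathcal X,\zeta)$ be a probability space. The weight $w>0$ is bounded above and away from zero, and $d\mu=w\,d\zeta$ is a probability measure. For a fixed $v>0$, the baseline $B_0(x,y)=vw(x)w(y)$ takes values in a compact subinterval of $(0,1)$. The edge probabilities are
$$B_\eta=B_0(1+\eta k),\qquad \eta\downarrow0,$$
where $k$ is bounded and symmetric, with $\int k(x,y)\,d\mu(y)=0$ almost everywhere.

We identify kernels with operators on $L^2(\mu)$, writing $K$ for the operator of $k$ and $J=\mathbf 1\otimes\mathbf 1$. For kernels, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu^2)$. The uniform norm $\|\cdot\|_\infty$ is the essential supremum, and $O_\infty$ denotes a bound in that norm.

**Definition 1** (Walks)**.** Fix a finite family of finitely supported probability laws $\omega=(\omega_\ell)_{\ell\ge1}$ with $\omega_1>0$. It contains the one-step law, indicated by the subscript $1$. Put $t=1-\omega_1$ and
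$$R_{\omega,\eta}=J+\sum_{\ell\ge1}\omega_\ell\eta^\ell K^\ell .$$

**Definition 2** (Retained and omitted parts)**.** Fix $m\ge1$ orthonormal eigenfunctions $u_j$ of $K$ with eigenvalues $\lambda_j\neq0$. Set $d=m+1$ and
$$f=\sum_{j=1}^m\lambda_j\,u_j\otimes u_j,\qquad r=k-f .$$
The operators of $f$ and $r$ are $\mathsf F$ and $\mathsf R$.

Since $u_j=Ku_j/\lambda_j$, each $u_j$ is bounded and orthogonal to $\mathbf 1$. In particular, $f$ and $r$ are bounded.

**Definition 3** (Metrics)**.** A candidate $e\sim\zeta^2$ receives a Bernoulli label with mean $B_\eta(e)$. For a prediction $q$, $\mathrm{AUC}_\eta(q)$ is the probability that a positive candidate scores above an independent negative one, with half credit for ties. The excess NLL is
$$\mathcal R_\eta(q)=\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(B_\eta(e))\,\|\,\mathrm{Bern}(q(e))\big).$$

## 3 RANKING AND PROBABILITY LOSS

The first theorem compares predictions through their first-order form. Write $Z=B_0(e)$.

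**Assumption 2** (Leading prediction)**.** For each lag law, $q_{\omega,\eta}=B_0(1+\eta\omega_1f)+O_\infty(\eta^2)$.

**Assumption 3** (Baseline density)**.** $Z$ has a density $h\in L^2(\mathbb R)$.

The source paper also requires the conditional law of $(f,r)$ given $Z=z$ to be weakly continuous at almost every $z$. We do not need this. The coefficients are
$$A_R=\mathbb E\Big[\frac{Z}{1-Z}f^2\Big],\qquad C_R=\mathbb E\Big[\frac{Z}{1-Z}fr\Big],$$
$$A_A=2\int h(z)^2z^2\,\mathrm{Var}(f\mid Z=z)\,dz,\qquad C_A=2\int h(z)^2z^2\,\mathrm{Cov}(f,r\mid Z=z)\,dz .$$

**Theorem 1** (Ranking and probability loss)**.** *Assumptions 1 and 2 imply*
$$\mathcal R_\eta(q_{\omega,\eta})-\mathcal R_\eta(q_{1,\eta})=\frac{\eta^2}{2}(t^2A_R+2tC_R)+O(\eta^3).\tag{1}$$
*Together with Assumption 3, they imply*
$$\mathrm{AUC}_\eta(q_{\omega,\eta})-\mathrm{AUC}_\eta(q_{1,\eta})=-\frac{\eta^2}{4v(1-v)}(t^2A_A+2tC_A)+o(\eta^2).\tag{2}$$

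Both formulas hold because the regret of each metric is, to leading order, a quadratic form in the error
$$B_\eta-q_{\omega,\eta}=\eta Z(r+tf)+O_\infty(\eta^2).\tag{3}$$
Appendix A identifies the two forms.

## 4 FROM SPECTRAL TRUNCATION TO SGNS

The second theorem shows that SGNS produces predictions of the form just assumed.

### 4.1 POPULATION OBJECTIVE

**Definition 4** (Fixed-width SGNS)**.** Fix $b>1$ and put $L=\log(3b/2)$. A kernel $F$, symmetric or not, is *feasible* if $\operatorname{rank}F\le d$ and $\|F\|_\infty\le L$. Its decoded prediction is $B_0be^F$, and its loss is
$$\mathcal L(F)=\frac1{1+b}\iint\big\{R_{\omega,\eta}\log(1+e^{-F})+b\log(1+e^F)\big\}\,d\mu\,d\mu .$$

**Assumption 4** (Separated cutoff)**.** $\|\mathsf R\|_{\rm op}<\lambda_*/2$, where $\lambda_*=\min_{1\le j\le m}|\lambda_j|$.

This is the setting of Assumption 5 in the source paper. Eigenvalues may be negative or repeated, and $\mathsf R$ may have infinite rank.

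### 4.2 MINIMIZING SCORE

Let $P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf 1,u_1,\dots,u_m\}$, and let $Q=I-P$. For a bounded symmetric kernel $M$, put
$$z_j=\lambda_j(\lambda_jI-\mathsf R)^{-1}QMu_j,\tag{4}$$
$$\mathcal S_K(M)=PMP+(QM\mathbf 1)\otimes\mathbf 1+\mathbf 1\otimes(QM\mathbf 1)+\sum_{j=1}^m(z_j\otimes u_j+u_j\otimes z_j).$$
Let $M_b=\tfrac12f^2+rf/(1+b)$, with pointwise products. Powers of $K$ and $\mathsf F$ are operator powers.

**Theorem 2** (The fixed-width SGNS minimum)**.** *Let Assumptions 1 and 4 hold. For all sufficiently small $\eta>0$ and every lag law in the family, $\mathcal L$ has a feasible minimizer $F_{\omega,\eta}$, unique up to null sets. It satisfies*
$$F_{\omega,\eta}=-\log b\,J+\eta\omega_1f+\eta^2\{\omega_2\mathsf F^2-\omega_1^2\mathcal S_K(M_b)\}+O_\infty(\eta^3).\tag{5}$$
*For every feasible $H$,*
$$\mathcal L(H)-\mathcal L(F_{\omega,\eta})\ge\frac{b}{12(1+b)^2}\,\|H-F_{\omega,\eta}\|_2^2.\tag{6}$$

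Decoding (5) gives Assumption 2, so Theorem 1 applies to the SGNS optimum.

The proof rests on the loss having nearly constant curvature near $-\log b$. A gradient step matched to this curvature depends only weakly on its starting point, and truncation is Lipschitz. Their composition is therefore a contraction. Appendix B gives the argument.

## 5 COMPARISON AND SCOPE

Table 1 lists what changes in the two proofs.

Table 1: Steps of the source paper and their replacements.

| Task | Source paper | This paper |
|---|---|---|
| Ranking limit | Weakly continuous conditional laws; removal of boundary atoms | Continuity of a convolution |
| Score ties and remainders | Tracked through a discontinuous integrand | No separate argument |
| Candidate optimum | Two-scale subspace chart; analytic implicit-function theorem | Contraction on a ball of kernels |
| Normal gradient | Deduced from the chart equations | Automatic at the fixed point |
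| Second-order term | Three families of block equations | One scalar residue |

**Limitations and conclusion.** We reprove Theorems 1 and 2 with their full conclusions. We do not revisit the source paper's results on calibration, factor norms, or sampled graphs. Its construction also gives analytic dependence on $\eta$, which neither theorem asserts and which we do not derive. The two theorems themselves follow from nonnegativity of regret and stability of spectral truncation.

## A RANKING AND PROBABILITY COMPARISONS

We first expand ranking regret near an arbitrary baseline and then substitute the graphon predictions.

### A.1 REGRET NEAR A BASELINE

Let $e,e'$ be independent candidates, and write $\nabla a=a(e)-a(e')$. With $\operatorname{sgn}0=0$, define for bounded functions
$$\mathcal D(p,s)=\mathbb E\big[\,|\nabla p|-\nabla p\,\operatorname{sgn}\nabla s\,\big],\qquad V(a)=2\int h(z)^2\,\mathrm{Var}(a\mid Z=z)\,dz .$$
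Then $\mathcal D\ge0$ and $\mathcal D(s,s)=0$. Under Assumption 3, $V$ is a quadratic form that is continuous in the uniform norm.

**Lemma 1** (Quadratic regret)**.** *Let Assumption 3 hold. Let $p=Z+\eta a$ and $s=Z+\eta c_\eta$, where $a,c$ are bounded and $c_\eta\to c$ uniformly. Then $\eta^{-2}\mathcal D(p,s)\to V(a-c)$.*

*Proof.* **Scoring by the baseline.** Put $\psi(x,y)=|x+y|-(x+y)\operatorname{sgn}x$. This function is positively homogeneous, is $2$-Lipschitz in $y$, and vanishes for $|x|>|y|$. Its graph in $x$ is a triangle with base $|y|$ and height $2|y|$, so $\int\psi(x,y)\,dx=y^2$. Set
$$\Phi_\eta(a)=\eta^{-2}\mathcal D(Z+\eta a,Z)=\eta^{-2}\,\mathbb E\,\psi(\nabla Z,\eta\nabla a).$$

Suppose first that $a$ takes finitely many values $a_i$, and let $h_i(z)=h(z)\Pr(a=a_i\mid Z=z)$. On the event $\{a(e)=a_i,\ a(e')=a_j\}$, the difference $\nabla Z$ has subprobability density $g_{ij}(x)=\int h_i(z+x)h_j(z)\,dz$. This density is continuous because $h_i,h_j\in L^2$. Hence
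$$\Phi_\eta(a)=\sum_{i,j}\int\psi(x,a_i-a_j)\,g_{ij}(\eta x)\,dx\ \longrightarrow\ \sum_{i,j}(a_i-a_j)^2\int h_ih_j=V(a).$$

Next, $\nabla Z$ has density at most $\|h\|_2^2$. For any $a,\tilde a$ bounded by $M$, it follows that
$$|\Phi_\eta(a)-\Phi_\eta(\tilde a)|\le\frac{4\|a-\tilde a\|_\infty}{\eta}\Pr\{|\nabla Z|\le2M\eta\}\le16M\|h\|_2^2\,\|a-\tilde a\|_\infty .$$
Finite-valued functions are uniformly dense among bounded ones. Therefore
$$\Phi_\eta(a_\eta)\to V(a)\quad\text{whenever $a$ is bounded and $a_\eta\to a$ uniformly.}\tag{7}$$

**Changing the score.** For $\theta\in\mathbb R$, let $p_\theta=s+\theta(p-s)$. The difference
$$\mathcal D(p_\theta,s)-\mathcal D(p_\theta,Z)=\mathbb E\big[\nabla p_\theta\,(\operatorname{sgn}\nabla Z-\operatorname{sgn}\nabla s)\big]$$
is affine in $\theta$. By (7), $\eta^{-2}\mathcal D(p_\theta,Z)\to V(c+\theta(a-c))$. So there are numbers $\alpha_\eta,\beta_\eta$ such that, for each fixed $\theta$,
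$$0\le\eta^{-2}\mathcal D(p_\theta,s)=\alpha_\eta+\beta_\eta\theta+\theta^2V(a-c)+o(1).$$
The regret is zero at $\theta=0$, so $\alpha_\eta\to0$. Nonnegativity at $\pm\theta$ gives $\limsup|\beta_\eta|\le\theta V(a-c)$ for every $\theta>0$, so $\beta_\eta\to0$. Now take $\theta=1$. □

### A.2 PROOF OF THEOREM 1

Write $p=B_\eta$ and $q=q_{\omega,\eta}$.

**Probability loss.** For small $\eta$, both $p$ and $q$ lie in a fixed compact subinterval of $(0,1)$. There the Bernoulli divergence equals $(p-q)^2/\{2p(1-p)\}+O(|p-q|^3)$. Using (3) and $p=Z+O_\infty(\eta)$, we get
$$\mathcal R_\eta(q)=\frac{\eta^2}2\,\mathbb E\Big[\frac Z{1-Z}(r+tf)^2\Big]+O(\eta^3).$$
Subtracting the case $t=0$ gives (1).

**Ranking.** Since $k$ is centered, $\mathbb Ep=v$. For any score $s$, Definition 3 and an exchange of $e$ with $e'$ give
$$v(1-v)\{\mathrm{AUC}_\eta(s)-\tfrac12\}=\tfrac12\mathbb E\big[p(e)(1-p(e'))\operatorname{sgn}\nabla s\big]=\tfrac14\mathbb E[\nabla p\,\operatorname{sgn}\nabla s].$$
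Apply Lemma 1 with $a=Z(f+r)$ and $c=(1-t)Zf$ to obtain
$$4v(1-v)\{\mathrm{AUC}_\eta(p)-\mathrm{AUC}_\eta(q)\}=\mathcal D(p,q)=\eta^2V(Zr+tZf)+o(\eta^2).$$
Since $V(Zr+tZf)-V(Zr)=t^2A_A+2tC_A$, comparison with $t=0$ gives (2). □

## B THE CONSTRAINED SGNS MINIMUM

Besides the spectral theorem and the contraction principle, we use two classical facts (Gohberg and Krein, 1969). Here $s_j$ denotes the $j$th largest singular value.

- *Weyl's inequality.* Compact operators satisfy $|s_j(A+E)-s_j(A)|\le\|E\|_{\rm op}$.
- *The Schmidt–Eckart–Young theorem.* Keeping the $d$ eigenvalues of largest modulus of a symmetric square-integrable kernel gives a nearest kernel in $\|\cdot\|_2$ among all kernels of rank at most $d$, symmetric or not.

The lag family is finite, so we may fix $\omega$. Put
$$\varepsilon=\eta\omega_1,\qquad \lambda_0=-\varepsilon^{-1}\log b,\qquad u_0=\mathbf 1,\qquad K_\varepsilon=\lambda_0J+K,$$
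and take $\eta$ small enough that $|\lambda_0|\ge\lambda_*$. The constant function is now one more retained mode. All constants below are independent of $\eta$.

### B.1 TRUNCATION IN UNIFORM NORM

Let $\mathcal B$ be the set of symmetric kernels $E$ with $\|E\|_\infty\le\delta$, where $0<\delta<\lambda_*/4$ and $2(\|\mathsf R\|_{\rm op}+\delta)<\lambda_*-\delta$. Split the spectral decomposition as
$$K_\varepsilon+E=T(E)+N(E),$$
where $T(E)$ keeps the $d$ eigenvalues of largest modulus. Thus $T(0)=\lambda_0J+f$. Since $\|E\|_{\rm op}\le\|E\|_\infty$, Weyl's inequality gives
$$s_d(T(E))\ge\lambda_*-\delta,\qquad \|N(E)\|_{\rm op}<(\lambda_*-\delta)/2.\tag{8}$$

**Lemma 2** (Stable truncation)**.** *The linear map $\mathcal S_K$ is bounded in uniform norm. For a sufficiently small $\delta$, independent of $\eta$, and all $E,E'\in\mathcal B$,*
$$\|T(E)-T(E')\|_\infty\le C\|E-E'\|_\infty,\tag{9}$$
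$$\|T(E)-T(0)-\mathcal S_K(E)\|_\infty\le C\|E\|_\infty(\varepsilon+\|E\|_\infty).\tag{10}$$

*Proof.* **Bounding the resolvent.** By (8), the circle $|\xi|=3\lambda_*/4$ separates the kept eigenvalues from the discarded ones. On this circle, let $\Gamma_E=(\xi-K_\varepsilon-E)^{-1}$. Since $KJ=JK=0$,
$$\Gamma_0=\frac{J}{\xi-\lambda_0}+\frac{I-J+(\xi-K)^{-1}K}{\xi}.$$
The circle is at distance at least $\lambda_*/4$ from $\lambda_0$ and from the spectrum of $K$. Also, $K$ is bounded from $L^1$ to $L^2$. Hence $\|\Gamma_0g\|_1\le C_0\|g\|_1$ for $g\in L^2$. Choose $\delta\le1/(2C_0)$. Then $\Gamma_E=\Gamma_0+\Gamma_0E\Gamma_E$ gives $\|\Gamma_Eg\|_1\le2C_0\|g\|_1$. The same bound holds on $L^\infty$ by duality, because $\Gamma_E(\xi)^*=\Gamma_E(\bar\xi)$.

The uniform norm of a kernel is its operator norm from $L^1$ to $L^\infty$. So composing a kernel with $\Gamma_E$, on either side, multiplies its uniform norm by at most $2C_0$.

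**Comparing truncations.** Cauchy's formula in an eigenbasis gives $N(E)=\frac1{2\pi i}\oint\xi\,\Gamma_E\,d\xi$. The resolvent identity therefore yields
$$T(E)-T(E')=E-E'-\frac1{2\pi i}\oint\xi\,\Gamma_E(E-E')\Gamma_{E'}\,d\xi .$$
This proves (9). Taking $E'=0$ and substituting $\Gamma_E=\Gamma_0+\Gamma_0E\Gamma_E$ gives
$$T(E)-T(0)=E-\frac1{2\pi i}\oint\xi\,\Gamma_0E\Gamma_0\,d\xi+O_\infty(\|E\|_\infty^2).$$

**Reading the linear term.** Work in an eigenbasis of $K_\varepsilon$ that contains $u_0,\dots,u_m$. The linear term multiplies the entry of $E$ at eigenvalues $(\lambda,\lambda')$ by
$$1-\frac1{2\pi i}\oint\frac{\xi\,d\xi}{(\xi-\lambda)(\xi-\lambda')}=\begin{cases}1&\text{if both are retained},\\ \lambda/(\lambda-\lambda')&\text{if only $\lambda$ is retained},\\ 0&\text{if neither is retained}.\end{cases}$$
It thus equals $PEP+\sum_{j=0}^m(z_j\otimes u_j+u_j\otimes z_j)$, with $z_j$ given by (4) for $M=E$, now including $j=0$. This is $\mathcal S_K(E)$ with $z_0$ in place of $QEu_0$. For $0\le j\le m$,
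$$\|z_j-QEu_j\|_\infty=\|\mathsf R(\lambda_j-\mathsf R)^{-1}QEu_j\|_\infty\le\frac{2\|r\|_\infty}{|\lambda_j|}\|E\|_\infty .$$
The case $j=0$ proves (10). Since the $u_j$ are bounded, the cases $j\ge1$ show that $\mathcal S_K$ is bounded. □

### B.2 PROOF OF THEOREM 2

**The gradient.** Write $F=-\log b+\varphi$, $R_{\omega,\eta}=1+\rho$, and $c_b=b/(1+b)^2$. Then $\rho=\varepsilon k+\eta^2\omega_2K^2+O_\infty(\eta^3)$. The pointwise derivative of the normalized loss integrand is
$$G=\frac{b\,(e^\varphi-1-\rho)}{(1+b)(b+e^\varphi)}=c_b\{\varphi-\rho+\chi(\varphi,\rho)\}.\tag{11}$$
This defines a smooth scalar function $\chi$, whose Taylor expansion at the origin is
$$\chi(\varphi,\rho)=\frac{\varphi^2}2+\frac{\varphi(\rho-\varphi)}{1+b}+O(|\varphi|^3+|\rho|^3).\tag{12}$$

**The fixed point.** For $E\in\mathcal B$, define
$$\varphi_E=\varepsilon T(E)+\log b=\varepsilon f+\varepsilon\{T(E)-T(0)\},\qquad \Psi(E)=\frac{\rho-\varepsilon k-\chi(\varphi_E,\rho)}{\varepsilon}.$$
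By (9), $\varphi_E=O_\infty(\eta)$, and $E\mapsto\varphi_E$ has Lipschitz constant $O(\eta)$. At arguments of size $O(\eta)$, we have $\chi=O(\eta^2)$ and $\partial_\varphi\chi=O(\eta)$. Hence $\Psi(E)$ is a symmetric kernel of size $O_\infty(\eta)$, and $\Psi$ has Lipschitz constant $O(\eta)$. For small $\eta$, it is a contraction of $\mathcal B$ and has a fixed point $E=O_\infty(\eta)$.

Set $F=\varepsilon T(E)$. This score has rank $d$ and equals $-\log b+O_\infty(\eta)$, so it is feasible. Substituting $E=\Psi(E)$ into (11) gives
$$G=c_b\{F-\varepsilon(K_\varepsilon+E)\}=-c_b\,\varepsilon N(E).\tag{13}$$

**The expansion.** Since $E=O_\infty(\eta)$, (9) gives $\varphi_E=\varepsilon f+O_\infty(\eta^2)$. By (12), $\chi(\varphi_E,\rho)=\varepsilon^2M_b+O_\infty(\eta^3)$. The fixed-point equation and (10) now give
$$\varepsilon E=\eta^2(\omega_2K^2-\omega_1^2M_b)+O_\infty(\eta^3),\qquad F=-\log b\,J+\varepsilon f+\mathcal S_K(\varepsilon E)+O_\infty(\eta^3).$$
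Because $QK^2P=0$, we have $\mathcal S_K(K^2)=PK^2P=\mathsf F^2$. So $F$ has the expansion (5).

**Global minimality.** This last step is the source paper's comparison, with explicit constants. Let $H$ be feasible, and put $\Delta=H-F$ and $N=N(E)$. By (8), $F$ is also the rank-$d$ truncation of $F+2\varepsilon N$. The Schmidt–Eckart–Young theorem gives $\|2\varepsilon N\|_2^2\le\|2\varepsilon N-\Delta\|_2^2$. Expanding the square and using (13),
$$\langle G,\Delta\rangle\ge-\frac{c_b}4\|\Delta\|_2^2 .$$
On $[-L,L]$, the second derivative of the normalized loss integrand is at least
$$\frac{R_{\omega,\eta}+b}{1+b}\cdot\frac{e^L}{(1+e^L)^2}=\{1+O_\infty(\eta)\}\frac{6b}{(2+3b)^2}\ \ge\ \frac{6b}{(3+3b)^2}=\frac23c_b$$
for small $\eta$. Taylor's theorem, applied pointwise and integrated, yields
$$\mathcal L(H)-\mathcal L(F)\ge\langle G,\Delta\rangle+\frac{c_b}3\|\Delta\|_2^2\ge\frac{c_b}{12}\|\Delta\|_2^2 .$$
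This is (6). It shows that $F_{\omega,\eta}=F$ is the unique feasible minimizer up to null sets. □
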